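\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\itshape}

\newcommand{\PL}{\mathbf{PL}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dep}{{=}}
\newcommand{\PD}{\PL(\dep(\cdot))}
\newcommand{\PI}{\PL(\subseteq)}
\newcommand{\PDI}{\PL(\dep(\cdot),\subseteq)}
\newcommand{\vvee}{\mathbin{{\setminus}\mkern-6mu{\vee}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{Downward closure, union closure, and the number of propositional team logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
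\titlerunning{The number of propositional team logics}
\institute{}
\maketitle

\begin{abstract}
We order by expressive power all extensions of classical propositional logic by team atoms that hold on the empty team and take classical formulas as arguments. We prove that such a logic has countably many sublogics if it is downward closed or union closed, and continuum many otherwise. Dependence logic and inclusion logic are therefore exactly the maximal logics of this kind with countably many sublogics. We also list all the downward closed logics and all the logics closed under global disjunction. Finally, a logic of this kind expresses every team property containing the empty team if and only if both double negation laws fail in it on two-element teams.
\end{abstract}

\section{Introduction}

In {\em team semantics}, which goes back to Hodges \cite{Hodges} and underlies V\"a\"an\"anen's dependence logic \cite{Van07}, a formula expresses a property of sets of assignments. New logics are usually obtained by adding atoms to classical logic. In the propositional case, the expressive power of the best known ones is described by a closure condition. Among the team properties that contain the empty team, dependence logic $\PD$ defines exactly the downward closed ones \cite{YV16}, and inclusion logic $\PI$ defines exactly the union closed ones \cite{Yang22}. Yang \cite{Yang24} proved that their combination $\PDI$ defines all of them. Her proof uses the two kinds of atoms to say that the current team differs from a given one, which the intuitionistic negation of her language cannot say.

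By this theorem, the four logics $\PL$, $\PD$, $\PI$ and $\PDI$ form a diamond that reaches from the weakest logic to the strongest. Dependence and inclusion atoms, however, were borrowed from database theory, and many other atoms could have been chosen. In this paper we ask what else lies between the bottom and the top of the diamond, and whether anything in the ordering of all logics singles out its two middle corners. Throughout, atoms hold on the empty team and may be applied to arbitrary classical formulas, disjunction has its usual lax semantics, and logics are compared by expressive power.

Earlier work has mostly matched particular languages with particular classes of properties. Besides the results above, there are expressive completeness theorems for logics with the nonemptiness atom \cite{YV17}, for convex properties \cite{AK}, and for several variants of upward and downward closure \cite{Hag}. Arbitrary atoms were introduced by Kuusisto \cite{Kuusisto}, and their propositional versions were studied with respect to complexity in \cite{HKLV}. The work closest to ours in method is the dimension theory of Hella, Luosto and V\"a\"an\"anen \cite{HLV}, which treats connectives as operations on families of sets and yields arity hierarchies for first-order atoms. In its propositional version \cite{HHV}, the standard atoms reduce to atoms of lower arity, and dimension bounds the number of atoms that a reduction needs. To our knowledge, the lattice of all propositional team logics has not been investigated.

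Our model is the theory of Boolean connectives. Post \cite{Post} showed that there are countably many clones on a two-element set, all finitely generated, whereas Janov and Mu\v{c}nik \cite{JM} found continuum many on a three-element set. We show that both patterns occur in propositional team semantics, and we find the exact border between them.

Section 3 contains the classification results. The downward closed logics other than $\PL$ correspond to the nonempty sets $S$ of positive integers that contain every integer from $2\min S$ onwards. The logics closed under global disjunction correspond to the possibly infinite shifted Young diagrams, and the same diagrams quickly settle the union closed case. We also determine which atoms can replace dependence and inclusion in Yang's theorem. The answer is given by her negation: a logic is as expressive as $\PDI$ exactly when both $\phi\models\neg\neg\phi$ and $\neg\neg\phi\models\phi$ fail in it on teams with two elements.

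In Section 4 we prove the main theorem. Every logic that is neither downward closed nor union closed, however weak it is otherwise, has continuum many sublogics. So $\PD$ and $\PI$ can be recognised from the ordering alone, as the two maximal logics with countably many sublogics. Moreover, continuum many logics lie between either of them and any of its proper extensions. Section 5 discusses some remaining questions.

\section{Preliminaries}

{\em Classical formulas} $\alpha$ are built from propositional variables and $\bot$ with $\neg$, $\wedge$ and $\vee$. An $n$-ary {\em atom} is a set $D\subseteq\wp(\{0,1\}^n)$ with $\emptyset\in D$. For a set $\DD$ of atoms, the formulas of $\PL(\DD)$ are given by
\[\phi::=p\mid\bot\mid D(\alpha_1,\dots,\alpha_n)\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi,\]
where $D\in\DD$ is $n$-ary and the $\alpha_i$ are classical. The language $\PL(\DD,\vvee)$ also has the {\em global disjunction} $\vvee$. Let $N$ be a finite set of variables. A formula in $N$ is evaluated on a {\em team} $t\subseteq 2^N$ as follows:
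\begin{itemize}
\item $t\models p$ ~iff~ $v(p)=1$ for all $v\in t$;
\item $t\models\bot$ ~iff~ $t=\emptyset$;
\item $t\models D(\alpha_1,\dots,\alpha_n)$ ~iff~ $\{(v(\alpha_1),\dots,v(\alpha_n)):v\in t\}\in D$;
\item $t\models\neg\phi$ ~iff~ $\{v\}\not\models\phi$ for all $v\in t$;
\item $t\models\phi\wedge\psi$ ~iff~ $t\models\phi$ and $t\models\psi$;
\item $t\models\phi\vee\psi$ ~iff~ $t=s\cup s'$ for some $s\models\phi$ and $s'\models\psi$;
\item $t\models\phi\vvee\psi$ ~iff~ $t\models\phi$ or $t\models\psi$.
\end{itemize}
The negation is the full negation of \cite{Yang24}. Note that $t\models\neg\neg\phi$ iff $\{v\}\models\phi$ for all $v\in t$. The formula $\phi$ {\em defines} the set $\sem\phi=\{t\subseteq 2^N:t\models\phi\}$.

It is convenient to replace $2^N$ by an arbitrary finite set $X$. A {\em property} over $X$ is a set $T\subseteq\wp(X)$ {\em with $\emptyset\in T$}. It is {\em downward closed} if it contains all subsets of its members, {\em union closed} if it contains the union of any two members, and {\em flat} if it is $\wp(Y)$ for some $Y\subseteq X$. We write $[X]^{\le k}$ for the set of subsets of $X$ with at most $k$ elements.

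The dependence atom $\dep(\alpha_1\dots\alpha_n,\beta)$ says that valuations of the team that agree on all $\alpha_i$ agree on $\beta$. The inclusion atom $\alpha_1\dots\alpha_n\subseteq\beta_1\dots\beta_n$ says that each value of the first tuple in the team is also a value of the second. We use the following known results. The cited papers prove them already for atoms whose arguments are variables or constants, and classical arguments do not affect the closure conditions.

\begin{fact}\label{known}
The properties over $2^N$ definable in $\PL$, in $\PD$ and in $\PI$ are, respectively, the flat ones, the downward closed ones and the union closed ones {\rm\cite{YV17,YV16,Yang22}}. Every property over $2^N$ is definable in $\PDI$ {\rm\cite{Yang24}}.
\end{fact}

We now describe expressive power without reference to syntax. For properties $T,T'$ over $Y$ and a map $f:X\to Y$, put
\[T\vee T'=\{s\cup s':s\in T,\ s'\in T'\},\qquad f^{-1}T=\{s\subseteq X:f[s]\in T\}.\]
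If $f[s]=u\cup u'$, then $s$ is the union of $s\cap f^{-1}[u]$ and $s\cap f^{-1}[u']$, whose images are $u$ and $u'$. It follows that
\begin{equation}\label{pull}
f^{-1}(T\vee T')=f^{-1}T\vee f^{-1}T'.
\end{equation}
For a family $A$ of subsets of $X$, we write $f[A]=\{f[a]:a\in A\}$.

\begin{defn}
A {\em closed class} $\LL$ assigns to each finite set $X$ a set $\LL(X)$ of properties over $X$ such that:
\begin{enumerate}[(C1)]
\item $\wp(Y)\in\LL(X)$ for all $Y\subseteq X$;
\item if $T,T'\in\LL(X)$, then $T\cap T'\in\LL(X)$ and $T\vee T'\in\LL(X)$;
\item if $T\in\LL(Y)$ and $f:X\to Y$, then $f^{-1}T\in\LL(X)$.
\end{enumerate}
\end{defn}

If $T$ is a property over $Y\subseteq X$, then $T\in\LL(X)$ iff $T\in\LL(Y)$. In one direction, apply (C3) to the inclusion map. In the other, apply it to a retraction of $X$ onto $Y$ and intersect with $\wp(Y)$; the case $Y=\emptyset$ is covered by (C1). We therefore just write $T\in\LL$. By (C3), membership is also invariant under renaming of points.

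\begin{lem}\label{syntax}
A property over $2^N$ is definable in $\PL(\DD)$ iff it belongs to the least closed class containing $\DD$. The same holds for $\PL(\DD,\vvee)$ and the least closed class that contains $\DD$ and is closed under $(T,T')\mapsto T\cup T'$.
\end{lem}
\begin{proof}
The formulas $p$, $\bot$ and $\neg\phi$ define flat properties, and $D(\alpha_1,\dots,\alpha_n)$ defines a preimage of $D$. The direction from left to right follows by induction.

Conversely, let $\LL(X)$ consist of the properties $T$ such that $e[T]$ is definable for every injection $e$ of $X$ into a set $2^N$. Conditions (C1) and (C2) clearly hold, as does closure under $\cup$ when $\vvee$ is present. The coordinates of any map $g:2^N\to2^M$ are given by classical formulas in $N$. Substituting these for the variables of a formula $\phi$ in $M$ gives a formula $\phi^g$, and an induction using (\ref{pull}) shows that $\sem{\phi^g}=g^{-1}\sem\phi$.

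Now suppose that $T$ is a property over $Y$, and that $\phi$ defines $e'[T]$ for one injection $e':Y\to2^M$. Given $f:X\to Y$ and an injection $e:X\to2^N$, choose $g$ with $g\circ e=e'\circ f$, and a classical formula $\chi$ that defines $\wp(e[X])$. Then $\phi^g\wedge\chi$ defines $e[f^{-1}T]$. This proves (C3). With $f$ the identity, it also proves $\DD\subseteq\LL$.
\qed\end{proof}

Every closed class is generated by its members over the sets $\{0,1\}^n$. So the closed classes are precisely the languages $\PL(\DD)$ taken up to expressive power, and from now on we call them {\em logics}. They form a complete lattice under inclusion. Since there are countably many atoms, there are at most $2^{\aleph_0}$ logics. A logic is {\em downward closed} or {\em union closed} if all its members are, and {\em expressively complete} if it contains all properties.

A logic generated by finitely many properties $T_1,\dots,T_k$ is generated by a single atom. Indeed, we may assume that the $T_i$ are over pairwise disjoint sets $X_i$, and then $T_i=(T_1\vee\dots\vee T_k)\cap\wp(X_i)$.

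\section{Classifying logics via normal forms}

The proofs of Fact \ref{known} reviewed in \cite{Yang24} write a property either as a disjunction over its members or as a conjunction over its non-members. In this section we turn these two normal forms into two invariants of an arbitrary logic.

\subsection{Disjunctive normal form and diagrams}

Let $\LL$ be a logic and $t$ a finite set. By (C1) and (C2), there is a least property in $\LL$ that contains $t$, and it is a subset of $\wp(t)$. We denote it by $\cl_\LL(t)$. For any map $f$ on $t$, the property $f^{-1}\cl_\LL(f[t])$ belongs to $\LL$ and contains $t$. Hence
\begin{equation}\label{image}
s\in\cl_\LL(t)\ \Longrightarrow\ f[s]\in\cl_\LL(f[t]).
\end{equation}
In particular, whether a subset $s$ of $t$ lies in $\cl_\LL(t)$ depends only on $|s|$ and $|t|$. Let $\Delta=\{(i,n):1\le i<n\}$, ordered componentwise. The {\em diagram} of $\LL$ is the set $I(\LL)\subseteq\Delta$ such that, for all $t$,
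\begin{equation}\label{diagram}
\cl_\LL(t)=\{\emptyset,t\}\cup\{s\subseteq t:(|s|,|t|)\in I(\LL)\}.
\end{equation}
Thus $(i,n)\in I(\LL)$ means that
\begin{center}
``a formula true on a team of size $n$ is true on its subteams of size $i$.''
\end{center}
Larger logics have smaller diagrams.

\begin{lem}\label{downset}
The diagram $I$ of any logic $\LL$ is a down-set of $\Delta$.
\end{lem}
\begin{proof}
Let $(i,n)\in I$. If $n-1>i$, then (\ref{image}), applied to a map that identifies two points of $t\setminus s$, gives $(i,n-1)\in I$. By repetition, $(i,i+1)\in I$. If $i\ge2$, identifying two points of $s$ then gives $(i-1,i)\in I$. Since $s\in\cl_\LL(t)$ implies $\cl_\LL(s)\subseteq\cl_\LL(t)$, the pairs $(i,n)$ and $(i-1,i)$ together yield $(i-1,n)\in I$. Any pair of $\Delta$ below $(i,n)$ is reached by lowering first $i$ and then $n$.
\qed\end{proof}

For a down-set $I\subseteq\Delta$, let $\LL_I$ be the class of properties $T$ such that $s\subseteq t\in T$ and $(|s|,|t|)\in I$ imply $s\in T$.

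\begin{thm}\label{global}
The map $I\mapsto\LL_I$ is an anti-isomorphism from the lattice of down-sets of $\Delta$ onto the lattice of logics closed under global disjunction. There are countably many such logics.
\end{thm}
\begin{proof}
The class $\LL_I$ contains the flat properties and is closed under $\cap$ and $\cup$. Let $s\subseteq t$ with $(|s|,|t|)\in I$. Suppose that $s'\subseteq t'\in T\in\LL_I$, with $|s'|\le|s|$ and $|t'|\le|t|$. Then $s'\in T$, because $s'=\emptyset$, $s'=t'$ or $(|s'|,|t'|)\in I$. Taking $(s',t')=(f[s],f[t])$ gives (C3). Taking $(s',t')=(s\cap t_j,t_j)$ for a decomposition $t=t_1\cup t_2$ gives closure under $\vee$. So $\LL_I$ is a logic.

Clearly $I\subseteq I(\LL_I)$. The property $\{\emptyset,t\}\cup\{s\subseteq t:(|s|,|t|)\in I\}$ contains all subsets of its members other than $t$, and so it belongs to $\LL_I$. Hence $I(\LL_I)=I$.

Let $\LL$ be a logic with diagram $I$. By (\ref{diagram}), $\LL\subseteq\LL_I$, and every $T\in\LL_I$ satisfies
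\begin{equation}\label{dnf}
T=\bigcup_{t\in T}\cl_\LL(t).
\end{equation}
So if $\LL$ is closed under global disjunction, then $\LL=\LL_I$. Thus $I\mapsto\LL_I$ and $\LL\mapsto I(\LL)$ are mutually inverse, and both reverse inclusion. Finally, a down-set is determined by the minimal elements of its complement, and by Dickson's lemma these are finite in number.
\qed\end{proof}

The finite down-sets of $\Delta$ are the shifted Young diagrams, that is, the diagrams of partitions into distinct parts. At the two extremes, $\LL_\Delta$ is $\PD$ and $\LL_\emptyset$ is $\PDI$.

For a union closed property, local disjunction can replace the union in (\ref{dnf}). This gives what we need to know about union closed logics.

\begin{lem}\label{union}
Every union closed logic other than $\PL$ is generated by a single property of the form $\{\emptyset,t\}$.
\end{lem}
\begin{proof}
Let $\LL$ be such a logic, with diagram $I$. If $(1,n)\in I$ for all $n\ge2$, then union closure makes every member of $\LL$ flat. So there is a least $k\ge2$ with $(1,k)\notin I$. For $|t|<k$, the property $\cl_\LL(t)$ contains all singletons of $t$ and hence equals $\wp(t)$. Together with Lemma \ref{downset}, this gives $I=\{(i,n)\in\Delta:n<k\}$. By (\ref{dnf}), every union closed $T\in\LL_I$ equals $\bigvee_{t\in T}\cl_\LL(t)$. So $\LL$ consists exactly of the union closed members of $\LL_I$, and is determined by $k$. If $|t|=k$, then $\{\emptyset,t\}\in\LL$. The sublogic that this property generates has the same value of $k$, and so it is $\LL$.
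\qed\end{proof}

\subsection{Conjunctive normal form and downward closed logics}

All downward closed logics have the diagram $\Delta$, so they call for another invariant. For a nonempty finite set $t$, let $\partial t=\wp(t)\setminus\{t\}$. The {\em spectrum} of a logic $\LL$ is
\[S(\LL)=\{k\ge1:\partial t\in\LL\text{ for }|t|=k+1\}.\]
An {\em obstruction} of a downward closed property $T$ over $X$ is a minimal subset of $X$ that is not in $T$. The next lemma is Huuskonen's argument for the expressive completeness of $\PD$ (see \cite{YV16,Yang24}), with a record of the team sizes that it uses.

\begin{lem}\label{obstr}
A downward closed property $T$ belongs to a logic $\LL$ iff every obstruction $t$ of $T$ satisfies $|t|=1$ or $|t|-1\in S(\LL)$.
\end{lem}
\begin{proof}
The condition on $t$ says that $\partial t\in\LL$. It is necessary because $\partial t=T\cap\wp(t)$. It is sufficient because $T$ is the intersection, over its obstructions $t$, of the properties $\partial t\vee\wp(X\setminus t)=\{s\subseteq X:t\nsubseteq s\}$.
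\qed\end{proof}

In particular, for $|X|>k$ we have $k\in S(\LL)$ iff $[X]^{\le k}\in\LL$. So the spectrum lists the numbers $k$ for which the logic can say
\begin{center}
``the team has at most $k$ elements.''
\end{center}
Call a set $S$ of positive integers {\em elementary} if it is empty or contains every integer $k\ge2\min S$.

\begin{lem}\label{spectrum}
The spectrum of every logic $\LL$ is elementary.
\end{lem}
\begin{proof}
We first show that $S(\LL)$ is closed under addition. Let $t\cap t'=\{z\}$. We claim that $\partial t\vee\partial t'=\partial(t\cup t')$. If $s\subseteq t\cup t'$ misses a point of $t$, then $s\cap t\in\partial t$ and $s\setminus t\in\partial t'$, and symmetrically if it misses a point of $t'$. On the other hand, if $t\cup t'=u\cup u'$ with $u\subseteq t$ and $u'\subseteq t'$, then $z\in u$ forces $u=t$, and $z\in u'$ forces $u'=t'$. This proves the claim.

Now let $m=\min S(\LL)$. It remains to show that $k\in S(\LL)$ when $2m\le k<3m$. Let $|t|=k+1$. Since $m+1\le|t|\le3m\le(m+1)^2$, we can cover $t$ by subsets $c_0,\dots,c_m$, each of size $m+1$. Put
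\[F=\{s\subseteq t:|s|\le m,\text{ or }s\cap c_j=\emptyset\text{ for some }j\}.\]
A set outside $F$ has more than $m$ elements and meets every $c_j$, so it has a subset of size $m+1$ that meets every $c_j$. Hence all obstructions of $F$ have size $m+1$. By Lemma \ref{obstr}, both $F$ and $[t]^{\le m}$ belong to $\LL$.

We check that $F\vee[t]^{\le m}=\partial t$. The left side is downward closed. For $v\in c_j$ it contains $t\setminus\{v\}=(t\setminus c_j)\cup(c_j\setminus\{v\})$. It does not contain $t$, since deleting at most $m$ points from $t$ leaves at least $m+1$ points, including a point of each $c_j$.
\qed\end{proof}

There is no other constraint on spectra. The reason is a variant of the familiar fact that an $(m+1)$-uniform hypergraph on at most $2m$ vertices is 2-colourable.

\begin{thm}\label{downward}
The map $\LL\mapsto S(\LL)$ is an isomorphism from the lattice of downward closed logics onto the elementary sets, ordered by inclusion. Every downward closed logic is generated by a single atom.
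\end{thm}
\begin{proof}
By Lemmas \ref{obstr} and \ref{spectrum}, the map is an order embedding into the elementary sets. The spectrum of $\PL$ is empty. Let $S$ be elementary with least element $m$. Let $\LL(X)$ consist of the downward closed properties over $X$ all of whose obstructions $t$ satisfy $|t|=1$ or $|t|-1\in S$. We show that $\LL$ is a logic. Its spectrum is then clearly $S$.

The obstructions of a flat property are singletons. An obstruction of $T\cap T'$ is an obstruction of $T$ or of $T'$. If $t$ is an obstruction of $f^{-1}T$, then $f$ is injective on $t$ by minimality, and $f[t]$ is an obstruction of $T$.

It remains to consider an obstruction $t$ of $T\vee T'$, where $T,T'\in\LL(X)$. As $S$ is elementary, we may assume that $2\le|t|\le2m$. Put
\[a=\{v\in t:\{v\}\notin T'\},\qquad b=\{v\in t:\{v\}\notin T\}.\]
These sets are disjoint, since each singleton of $t$ lies in $T\vee T'$. A subset of $t\setminus b$ of size at most $m$ includes no obstruction of $T$, so it lies in $T$. Likewise $[t\setminus a]^{\le m}\subseteq T'$. If $|a|,|b|\le m$, we could partition $t$ into a superset of $a$ and a superset of $b$, both of size at most $m$, and obtain $t\in T\vee T'$. So, by symmetry, we may assume that $|a|>m$. Then $t\setminus a\in T'$, and hence $a\notin T$. A subset of $a$ lies in $T\vee T'$ iff it lies in $T$, because no member of $T'$ meets $a$. By minimality $t=a$, and $t$ is an obstruction of $T$. Thus $|t|-1\in S$.

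For the last claim, the properties $\partial t$ with $|t|-1\in S$ and $|t|\le2m$ are finite in number up to renaming. By Lemma \ref{spectrum}, they generate a sublogic of $\LL$ with spectrum $S$, which must be $\LL$.
\qed\end{proof}

For example, the atom ``the pair $(\alpha,\beta)$ takes at most two values'' generates the logic with spectrum $\{2,4,5,6,\dots\}$. This logic can say that a team has at most five elements, but not that it has at most three.

\subsection{Expressive completeness via double negation}

Consider the following two classes of properties:
\begin{align*}
\mathsf{M}_{\mathrm{I}}&=\{T:\text{if }\{u,v\}\in T,\text{ then }\{u\},\{v\}\in T\},\\
\mathsf{M}_{\mathrm{E}}&=\{T:\text{if }\{u\},\{v\}\in T,\text{ then }\{u,v\}\in T\}.
\end{align*}
We have $\sem\phi\in\mathsf{M}_{\mathrm{I}}$ iff $\phi$ entails $\neg\neg\phi$ on two-element teams, and $\sem\phi\in\mathsf{M}_{\mathrm{E}}$ iff $\neg\neg\phi$ entails $\phi$ on two-element teams.

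\begin{thm}\label{complete}
The logic $\PL(\DD)$ is expressively complete iff $\DD\nsubseteq\mathsf{M}_{\mathrm{I}}$ and $\DD\nsubseteq\mathsf{M}_{\mathrm{E}}$. The classes $\mathsf{M}_{\mathrm{I}}$ and $\mathsf{M}_{\mathrm{E}}$ are exactly the maximal logics that are not expressively complete.
\end{thm}
\begin{proof}
The class $\mathsf{M}_{\mathrm{I}}$ is the logic $\LL_{\{(1,2)\}}$. For $\mathsf{M}_{\mathrm{E}}$, only closure under $\vee$ needs comment. If $\{u\},\{v\}\in T\vee T'$, then each of the two singletons lies in $T$ or in $T'$. If they lie in the same one, so does $\{u,v\}$. Otherwise $\{u,v\}\in T\vee T'$ by definition. For $|t|=2$ we have $\partial t\in\mathsf{M}_{\mathrm{I}}\setminus\mathsf{M}_{\mathrm{E}}$ and $\{\emptyset,t\}\in\mathsf{M}_{\mathrm{E}}\setminus\mathsf{M}_{\mathrm{I}}$. So the two classes are incomparable logics, and neither is expressively complete.

Let $\LL$ be a logic included in neither of them. Since $\LL\nsubseteq\mathsf{M}_{\mathrm{I}}$, the diagram of $\LL$ omits $(1,2)$, and it is empty by Lemma \ref{downset}. So $\LL$ contains every $\{\emptyset,t\}$, and hence every union closed property $T=\bigvee_{t\in T}\{\emptyset,t\}$. Since $\LL\nsubseteq\mathsf{M}_{\mathrm{E}}$, there are $T\in\LL$ and $t$ with $|t|=2$ and $T\cap\wp(t)=\partial t$. So $1\in S(\LL)$, and by Lemmas \ref{spectrum} and \ref{obstr}, $\LL$ contains every downward closed property. Thus $\LL$ contains all dependence and inclusion atoms, and it is expressively complete by Fact \ref{known}.
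\qed\end{proof}

So expressive completeness depends only on how the atoms behave on teams of size at most two. One binary atom can suffice, such as $\{\emptyset,\{00\},\{01\},\{00,11\}\}$.

\section{Logics with neither closure property}

In this section we show that the classification of downward closed and union closed logics cannot be extended to a countable list of the sublogics of any other logic.

Call an infinite sequence of properties $T_i$ {\em independent over} a logic $\mathsf{B}$ if no $T_i$ belongs to the logic generated by $\mathsf{B}$ and the $T_j$ with $j\neq i$. To prove independence we need closure conditions that separate the $T_i$ and are preserved by the connectives. They play the role that invariant relations play for clones.

A {\em rule} is a pair $(A,t)$, where $A$ is a finite family of finite sets and $t\subseteq\bigcup A$. A property $T$ over $X$ {\em obeys} $(A,t)$ if for every map $f:\bigcup A\to X$,
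\[f[A]\subseteq T\ \Longrightarrow\ f[t]\in T.\]
Local disjunction need not preserve a rule. We will therefore work inside an ambient logic $\KK$, chosen so that any nontrivial way of dividing the premises between two disjuncts already yields the conclusion.

\begin{lem}\label{rule}
Let $\KK$ be a logic and $(A,t)$ a rule. Suppose that $t\in F\vee F'$ whenever $F,F'\in\KK(\bigcup A)$ obey $(A,t)$ and $A\subseteq F\vee F'$. Then the members of $\KK$ that obey $(A,t)$ form a logic.
\end{lem}
\begin{proof}
Flat properties obey the rule because $t\subseteq\bigcup A$. Intersections and preimages clearly preserve it. Let $T,T'\in\KK$ obey the rule, and let $f[A]\subseteq T\vee T'$. By (\ref{pull}), the hypothesis applies to $f^{-1}T$ and $f^{-1}T'$, and it gives $f[t]\in T\vee T'$.
\qed\end{proof}

We say that a logic $\LL$ satisfies {\em double negation introduction} if $\phi\models\neg\neg\phi$ for all its formulas, or equivalently, if $(1,n)\in I(\LL)$ for all $n\ge2$. We need two different constructions, according to whether this law holds.

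\subsection{The case with double negation introduction}

Here we encode graph homomorphisms. Graphs are finite and simple, with at least one edge and no isolated vertices. We use the standard infinite antichain in the homomorphism order (see \cite{HN}). By a theorem of Erd\H{o}s \cite{Erdos}, there are graphs whose girth and chromatic number both exceed any given bound. Let $G_0$ be a triangle, and let $G_{j+1}$ have girth and chromatic number greater than the number of vertices of $G_j$. For $i<j$, the chromatic number of $G_j$ rules out a homomorphism $G_j\to G_i$. There is no homomorphism $G_i\to G_j$ either, since its image would be a forest, and $G_i$ is not bipartite.

\begin{prop}\label{wildA}
If a logic $\LL$ satisfies double negation introduction and is not downward closed, then it contains an infinite sequence that is independent over $\PD$.
\end{prop}
\begin{proof}
The diagram $I$ of $\LL$ is a proper down-set of $\Delta$ that contains all pairs $(1,n)$. So there is a largest $r\ge1$ such that $(r,n)\in I$ for all $n>r$. Fix $n>2r$ with $(r+1,n)\in\Delta\setminus I$. Then $n\ge r+2$, and by Lemma \ref{downset},
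\[\cl_\LL(a)=\{a\}\cup[a]^{\le r}\quad\text{whenever }|a|\ge n.\]
Fix a set $c$ of size $n$, disjoint from all graphs, and a subset $t\subseteq c$ of size $r+1$. For a graph $G$, put $A_G=\{c\cup e:e\text{ is an edge of }G\}$. For a family $A$ of subsets of $X=\bigcup A_G$, put
\[Z(A)=\{s\subseteq X:|s|\le r,\text{ or }a\subseteq s\text{ for some }a\in A\}.\]
Finally, let $T_G=Z(A_G)$.

\smallskip\noindent{\em Claim 1. $T_G\in\LL$.}

We first show that $Z(\{a\})\in\LL$ for $a\subseteq X$ with $|a|\ge n$. Let $s\subseteq X$ lie outside $Z(\{a\})$. Choose $w\in a\setminus s$ and a subset $u\subseteq s$ of size $r+1$. Since $|a|\ge r+2$, there is a map $f:X\to a$ that is the identity on $a$, is injective on $u$, and sends no point other than $w$ to $w$. The property $f^{-1}\cl_\LL(a)\in\LL$ includes $Z(\{a\})$. It omits $s$, because $f[s]$ has more than $r$ elements and misses $w$. So $Z(\{a\})$ is a finite intersection of members of $\LL$.

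Next, for nonempty $A,B\subseteq A_G$ we have
\[Z(A\cup B)=\big(Z(A)\vee Z(B)\big)\cap Z(\{c\}).\]
The inclusion from left to right is clear. Suppose that $s$ belongs to the right side and includes no member of $A\cup B$. Then $|s|\le2r<|c|$, so $s\in Z(\{c\})$ gives $|s|\le r$. The claim now follows by adding the edges of $G$ one at a time.

\smallskip
Let $\KK$ be the logic $\LL_J$ for the down-set $J=\{(i,j)\in\Delta:i\le r\text{ or }j\le n+1\}$. Thus $T\in\KK$ iff $s\subseteq u\in T$ implies $s\in T$ whenever $|s|\le r$ or $|u|\le n+1$. Every $T_G$ belongs to $\KK$, since its members of size at most $n+1$ have size at most $r$. Let $\KK_G$ consist of the members of $\KK$ that obey $(A_G,t)$. It contains all downward closed properties, as $t$ is a subset of a member of $A_G$. It does not contain $T_G$, as $A_G\subseteq T_G$ and $t\notin T_G$.

\smallskip\noindent{\em Claim 2. $\KK_G$ is a logic.}

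We apply Lemma \ref{rule}. Let $F,F'\in\KK_G$ with $A_G\subseteq F\vee F'$. Write each $a\in A_G$ as $a_1\cup a_2$ with $a_1\in F$ and $a_2\in F'$.

Suppose first that $t\nsubseteq a_1$ and $t\nsubseteq a_2$ for some $a$. Then $t\cap a_1$ and $t\cap a_2$ have size at most $r$, so they belong to $F$ and $F'$ respectively, and $t\in F\vee F'$. Suppose next that $t\subseteq a_1$ and $t\subseteq b_2$ for some $a,b\in A_G$. Then both $F$ and $F'$ include $[t]^{\le r}$, and $t\in F\vee F'$ because $r+1\le2r$.

In the remaining case we may assume, by symmetry, that $t\subseteq a_1$ for all $a\in A_G$. If $a_1\neq a$ for some $a$, then $|a_1|\le n+1$, and $t\in F$ because $F\in\KK$. Otherwise $A_G\subseteq F$, and $t\in F$ because $F$ obeys the rule.

\smallskip\noindent{\em Claim 3. If $T_H\notin\KK_G$, then there is a homomorphism $G\to H$.}

Let $f[A_G]\subseteq T_H$ and $f[t]\notin T_H$. Then $|f[t]|>r$, so for each $a\in A_G$ the set $f[a]$ includes a member of $A_H$. All members of $A_G$ and $A_H$ have size $n+2$. Hence $f$ maps each member of $A_G$ bijectively onto a member of $A_H$.

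If $f[c]=c$, then $f$ maps edges of $G$ to edges of $H$. Otherwise $f[c]$ contains a vertex $x$ of $H$, and each $f[a]$ has the form $c\cup\{x,y\}$. Let $g$ be $f$ followed by the identification of all vertices of $H$ other than $x$. Then $g$ maps all members of $A_G$ bijectively onto the same set of size $n+2$. So it maps every edge of $G$ onto the two points of that set outside $g[c]$. Thus $G$ is bipartite, and it maps homomorphically onto any edge of $H$.

\smallskip
By the three claims, each $\KK_{G_i}$ is a logic that includes $\PD$, omits $T_{G_i}$, and contains $T_{G_j}$ for all $j\neq i$. So the properties $T_{G_i}\in\LL$ are independent over $\PD$.
\qed\end{proof}

\subsection{The case without double negation introduction}

The conclusion of each rule above was a small subteam of the premises. We now use rules whose conclusion is the union of the premises. The key observation is that when the edges of a complete graph are divided into two classes, one of the classes touches every vertex.

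\begin{prop}\label{wildB}
If a logic $\LL$ does not satisfy double negation introduction and is not union closed, then it contains an infinite sequence that is independent over $\PI$.
\end{prop}
\begin{proof}
Fix $n\ge2$ with $(1,n)\notin I(\LL)$. By Lemma \ref{downset}, $\{\emptyset,a\}\in\LL$ whenever $|a|\ge n$. For a family $A$, let $U(A)=\bigvee_{a\in A}\{\emptyset,a\}$ be the set of unions of its subfamilies. Then $U(A)\in\LL$ if all members of $A$ have size at least $n$.

Choose $T\in\LL$ and $s,s'\in T$ with $s\cup s'\notin T$. Both $s$ and $s'$ are nonempty. Let $k=\max\{n,3,|s|,|s'|\}$, let $x$ and $y$ be disjoint sets of size $k$, and let $h$ map $x$ onto $s$ and $y$ onto $s'$. Then
\[\{\emptyset,x,y\}=h^{-1}T\cap U(\{x,y\})\in\LL.\]

For each $i\ge4$, let $C_i$ be a cycle on a set $V_i$ of $i$ vertices, disjoint from $x\cup y$. Put
\[P_i=\{x\cup e:e\subseteq V_i,\ |e|=2\},\qquad Q_i=\{y\cup e:e\text{ is an edge of }C_i\}.\]
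Let $A_i=P_i\cup Q_i$ and $t_i=\bigcup A_i=x\cup y\cup V_i$. Our properties are
\[T_i=U(P_i)\cup U(Q_i)=U(A_i)\cap\big(\{\emptyset,x,y\}\vee\wp(V_i)\big).\]
The second expression shows that $T_i\in\LL$.

Call a family a {\em star} if its members have size at most $k+2$, and those of size exactly $k+2$, if there are any, have at least $k$ points in common. For instance, $P_i$, $Q_i$ and their subfamilies are stars. Let $\KK$ be the class of properties $F$ such that $\bigcup B\in F$ for every star $B\subseteq F$.

\smallskip\noindent{\em Claim 1. $\KK$ is a logic, and it contains every $T_i$.}

The class $\KK$ contains the flat properties and is closed under $\cap$. The image of a star under a map $f$ is a star, because an image of size $k+2$ comes from a member of size $k+2$ on which $f$ is injective. This gives (C3). If each member $b$ of a star is written as $b_1\cup b_2$, then the sets $b_1$ form a star, and so do the sets $b_2$. This gives closure under $\vee$.

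The nonempty members of $T_i$ of size at most $k+2$ are the members of $A_i$. A member of $P_i$ shares at most two points with a member of $Q_i$, and $k\ge3$. So, apart from $\emptyset$, a star included in $T_i$ lies within $P_i$ or within $Q_i$. Its union therefore belongs to $T_i$.

\smallskip
Let $\KK_i$ consist of the members of $\KK$ that obey $(A_i,t_i)$. It contains all union closed properties. It does not contain $T_i$, as $A_i\subseteq T_i$ and $t_i\notin T_i$.

\smallskip\noindent{\em Claim 2. $\KK_i$ is a logic.}

We apply Lemma \ref{rule}. Let $F,F'\in\KK_i$ with $A_i\subseteq F\vee F'$. Suppose first that some $a\in A_i$ belongs to neither $F$ nor $F'$. Then $a=a_1\cup a_2$ for proper subsets $a_1\in F$ and $a_2\in F'$. If $a\in P_i$, then $Q_i\cup\{a_1,a_2\}$ is a star with union $t_i$. If $a\in Q_i$, the same holds for $P_i\cup\{a_1,a_2\}$. This star is included in $F\vee F'\in\KK$, so $t_i\in F\vee F'$.

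Now suppose that $A_i\subseteq F\cup F'$. One of $P_i\cap F$ and $P_i\cap F'$ covers $V_i$. Indeed, if the first missed a vertex $u$ and the second missed a vertex $v$, then a member of $P_i$ containing $u$ and $v$ would belong to neither. By symmetry, assume that $P_i\cap F$ covers $V_i$. As it is a star, $x\cup V_i\in F$.

If $F'$ contains a member of $Q_i$, we get $t_i\in F\vee F'$. Otherwise $Q_i\subseteq F$, and so $y\cup V_i\in F$. If now $F'$ contains a member of $P_i$, we again get $t_i\in F\vee F'$. Otherwise $A_i\subseteq F$, and $t_i\in F$ because $F$ obeys the rule.

\smallskip\noindent{\em Claim 3. If $T_j\notin\KK_i$, then $i=j$.}

Let $f[A_i]\subseteq T_j$ and $f[t_i]\notin T_j$. For $a\in A_i$, the set $f[a]$ is nonempty and has size at most $k+2$. So $f$ maps $a$ bijectively onto a member of $A_j$. Each of the stars $f[P_i]$ and $f[Q_i]$ lies within $P_j$ or within $Q_j$. They do not lie within the same one, since $f[t_i]\notin T_j$.

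Any two points of $x\cup V_i$ belong to a common member of $P_i$, so $f$ is injective on $x\cup V_i$. Hence $\bigcap f[P_i]=f[x]$, a set of size $k$. If $f[P_i]\subseteq Q_j$, then $f[x]=y$, and $f$ maps every two-element subset of $V_i$ to an edge of $C_j$. This is impossible, as $C_j$ has no triangle.

So $f[P_i]\subseteq P_j$ and $f[Q_i]\subseteq Q_j$. The first inclusion gives $f[x]=x$ and shows that $f$ maps $V_i$ injectively into $V_j$. The second then shows that $f$ maps edges of $C_i$ to edges of $C_j$. A cycle has no shorter cycle as a subgraph, so $i=j$.

\smallskip
Thus each $\KK_i$ is a logic that includes $\PI$, omits $T_i$, and contains $T_j$ for all $j\neq i$.
\qed\end{proof}

\subsection{The dichotomy}

We can now prove the main theorem. Recall that the logics in question are the extensions of $\PL$ by atoms that hold on the empty team and take classical arguments.

\begin{thm}\label{main}
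For any logic $\LL$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\LL$ is downward closed or union closed;
\item every sublogic of $\LL$ is generated by a single atom;
\item $\LL$ has at most countably many sublogics;
\item the order $(\wp(\mathbb N),\subseteq)$ does not embed into the sublogics of $\LL$.
\end{enumerate}
Hence $\PD$ and $\PI$ are exactly the maximal logics with countably many sublogics, and every logic included in neither of them has $2^{\aleph_0}$ sublogics.
\end{thm}
\begin{proof}
Condition (i) passes to sublogics, so it implies (ii) by Theorem \ref{downward} and Lemma \ref{union}. There are countably many atoms, so (ii) implies (iii), which clearly implies (iv).

Suppose that (i) fails. Then Proposition \ref{wildA} or Proposition \ref{wildB} applies, and $\LL$ contains a sequence $(T_i)_{i\in\mathbb N}$ that is, in particular, independent over $\PL$. For $E\subseteq\mathbb N$, the logic generated by $\{T_i:i\in E\}$ contains $T_j$ iff $j\in E$. This gives an embedding of $(\wp(\mathbb N),\subseteq)$, so (iv) fails. The last statement follows by Fact \ref{known}.
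\qed\end{proof}

The two propositions also describe what happens just above the two maximal logics.

\begin{thm}\label{above}
Let $\mathsf{B}$ be $\PD$ or $\PI$, and let $\LL$ be a logic that properly extends $\mathsf{B}$. Then $(\wp(\mathbb N),\subseteq)$ embeds into the logics between $\mathsf{B}$ and $\LL$. In particular, $\mathsf{B}$ has no minimal proper extension.
\end{thm}
\begin{proof}
It suffices to find a sequence in $\LL$ that is independent over $\mathsf{B}$. Let $\mathsf{B}=\PI$. Then $\LL$ is not union closed. It does not satisfy double negation introduction, since it contains $\{\emptyset,t\}$ for $|t|=2$. So Proposition \ref{wildB} applies.

Let $\mathsf{B}=\PD$. Then $\LL$ is not downward closed. If it satisfies double negation introduction, Proposition \ref{wildA} applies. Otherwise $\{\emptyset,t\}\in\LL$ for some $t$ with $|t|\ge3$. Since $[t]^{\le1}\in\mathsf{B}$, the logic $\LL$ contains
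\[\{\emptyset,t\}\vee[t]^{\le1}=\{t\}\cup[t]^{\le1}.\]
This property is not downward closed, and it belongs to $\LL_J$ for $J=\{(1,n):n\ge2\}$. So Proposition \ref{wildA} applies to the logic $\LL\cap\LL_J$.
\qed\end{proof}

For example, the independence atom $p\perp p$ is equivalent to $\dep(p)$, while $p\perp q$ is not downward closed. So there are continuum many logics between dependence logic and independence logic with classical arguments.

\section{Concluding remarks and further directions}

We have shown that the two lower edges of the diamond formed by $\PL$, $\PD$, $\PI$ and $\PDI$ carry countably many logics, that the two upper edges carry continuum many, and that the logics on the lower edges are the only ones with countably many sublogics.

The results also show a difference between global disjunction and the constructions that replace it in \cite{YV16,Yang24}. The languages $\PD$ and $\PL(\vvee)$ are equally expressive. Yet adding atoms to the first produces continuum many logics (Theorem \ref{above}), and adding atoms to the second produces only countably many (Theorem \ref{global}). That global disjunction can add expressive power in the presence of other atoms is known in the first-order setting \cite{Galliani}. In the propositional setting, it does so for all but countably many logics.

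Two of our assumptions deserve further study. The first is the empty team property. Without it, the lattice also contains logics with the nonemptiness atom \cite{YV17,AK}, and we do not know which of these have countably many sublogics. The second is that atoms take classical formulas as arguments. If only variables are allowed, condition (C3) can fail, and a classification would have to take the structure of the cube $2^N$ into account.

Finally, Theorem \ref{main} has a dual question: which logics have only countably many extensions? By Theorem \ref{complete}, the logics $\mathsf{M}_{\mathrm{I}}$ and $\mathsf{M}_{\mathrm{E}}$ do, and by Theorem \ref{above}, no downward closed or union closed logic does.

\end{document}
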